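# ONE CHARACTER AT ANY DEPTH: COMPUTABLE PROMPT-LENGTH BOUNDS FOR EQUALITY TESTING OF SMOOTH TRANSFORMERS WITHOUT POSITIONAL ENCODINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model API can be audited cheaply by comparing its one-token responses with those of a trusted reference. For a single attention head, two-token prompts are known to expose every difference. We prove a counterpart for causal softmax transformers of any depth and width, with smooth activations and normalization and without positional encodings. Arithmetic is exact, and every token string is an allowed prompt. There is a computable function $N$ such that two models of size $s$, with arbitrary real weights, agree on all prompts once they agree on prompts of length at most $N(s)$. For bounded weights, one can also compute a fixed one-token audit that detects a probability gap $\Delta$, on a prompt of any length, with error $\eta$ and $O(\Delta^{-2}\log(1/\eta))$ calls. The hidden constant depends on the size and the weight bound. Both results rest on a rigidity theorem: models in this class that agree on all prompts also agree under every attention mask. We give no growth rate for the computed bounds.

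## 1 INTRODUCTION

Black-box model equality testing asks whether a hosted model has the same response distribution as a trusted reference (Gao et al., 2025). Anonymous (2026) finds that one character per response is often enough in practice. That paper supports the finding with a theorem for the attention model of Ildiz et al. (2024): if two such models differ anywhere, they differ on a two-token prompt. The model has one head and one layer, with no MLP, normalization, or positional encoding. The test is also handed the best prompt.

Depth changes the problem. A deep causal model depends on the order of its tokens, and its state is a cache that grows with the prompt. Two models could therefore agree until some long pattern appears. Yang et al. (2026) show that this can be as bad as possible for transformer classifiers: no computable function of size bounds the length of the first disagreement. An auditor compares probabilities instead of accept/reject decisions, which leads to our question:

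*Can one compute, from model size alone, a finite list of prompts whose one-token responses expose every difference between two deep transformers?*

The answer is yes for smooth causal transformers without positional encodings, in exact arithmetic and with unrestricted prompts. Neither model has to be generic. This matters in an audit, because the provider chooses the substitute after seeing the reference.

Our **main contributions**, for this class, are: (i) **A computable length bound.** It holds at every depth and for all real weights; (ii) **Rigidity under masks.** Agreement on causal prompts forces agreement under every attention mask, including bidirectional and sliding-window masks; and (iii) **An audit without prompt search.** For bounded weights, a computable prompt list gives the rate $\Delta^{-2}\log(1/\eta)$. For softmax outputs, no adaptive audit improves on this by more than a factor depending on the size and the weight bound.

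## 2 Related Work

**Model equality tests.** Gao et al. (2025) apply a kernel test to completions, and Chauvin et al. (2026) search for prompts that are sensitive to model changes. Bruckner (2026) and Anonymous (2026) use single-token responses. The two-token theorem of the latter is our starting point, and we use its paired permutation test.

**Length bounds for transformers.** Chen et al. (2025) bound the length of a shortest disagreement for one-layer and restricted two-layer C-RASP programs. Yang et al. (2026) rule out a computable bound for general two-layer programs, and hence for the transformers that simulate them. They and Henry et al. (2026) give bounds for fixed-precision transformers. Izzo et al. (2025) obtain approximate guarantees for one and two layers. Our bound concerns exact probabilities at all depths and does not depend on a precision parameter.

**Identifiability.** Sontag (2002) and Sarangi et al. (2026) identify analytic models from finitely many generic continuous inputs. Konda (2026) determines the symmetries of LLaMA-style decoders at generic weights. Our inputs are discrete, and both weight vectors are arbitrary.

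**Automata and algebraic methods.** For probabilistic automata, equality of probabilities is decidable while threshold questions are not (Schützenberger, 1961; Paz, 1971). Ideal chains extend the positive result to polynomial automata (Benedikt et al., 2017). These arguments need a finite-dimensional state. With a growing cache, Noetherianity still gives some bound for bounded weights, but does not say when it has been reached.

We borrow several ideas: expansions indexed by rooted trees (Butcher, 1963), pole propagation for difference equations (van der Put and Singer, 1997), bracket generation for polynomial control systems (Jurdjevic and Kupka, 1985), and linear differential equations obtained from ideal chains (Novikov and Yakovenko, 1999).

## 3 Problem Formulation

**Notations.** The vocabulary $\Sigma$ has $K\ge2$ tokens, and one character means one token. A prompt is any nonempty string over $\Sigma$, with no forced start token or template. We write $a^m$ for $m$ copies of $a$.

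**Definition 3.1** (Masked input)**.** *A masked input consists of $x\in\Sigma^T$ and a nonnegative $T\times T$ matrix $\pi$ with positive row sums. A prompt has the causal mask $\pi_{ij}=\mathbf 1\{j\le i\}$.*

**Definition 3.2** (Smooth transformer)**.** *A program is a list of gates $g_1,\dots,g_s$, each taking a real value at every position $i$. The first $K$ gates are the indicators $\mathbf 1\{x_i=c\}$. Each later gate is formed from earlier ones in one of three ways:*

1. *an affine combination $\theta_0+\sum_r\theta_rg_r(i)$, or a product of two gates;*
2. *$\exp g(i)$, or $\int_0^{g(i)}e^{-w^2}dw$, or $(1+\sum_{r\in S}g_r(i)^2)^{-1/2}$;*
3. *an attention gate*
$$\frac{\sum_j\pi_{ij}e^{\xi_{ij}}g(j)}{\sum_j\pi_{ij}e^{\xi_{ij}}},\qquad \xi_{ij}=\sum_{r,r'}\theta_{rr'}\,g_r(i)\,g_{r'}(j).$$

*The coefficients $\theta$ are the weights, and the remaining choices form the wiring. A smooth transformer of size $s$ is a program with at most $s$ gates whose last $K$ gates, at the last position of a prompt $q$, give the next-token probabilities $p(\cdot\mid q)$.*

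These gates express embeddings, residual connections, multi-head and grouped-query attention, and RMSNorm or LayerNorm with positive $\epsilon$. A softmax probability equals $(1+\sum_{k\ne c}(e^{(z_k-z_c)/2})^2)^{-1}$, so they also express the output softmax, sigmoid, tanh, SwiGLU, and GELU. The model of Ildiz et al. (2024) is a special case.

**Definition 3.3** (Gaps)**.** *For two models, let*
$$\Delta_N:=\max_{|q|\le N,\ c\in\Sigma}|p_0(c\mid q)-p_1(c\mid q)|,\qquad \Delta:=\sup_N\Delta_N.$$

The response distributions agree for all prompts and response lengths exactly when $\Delta=0$. Each endpoint returns only tokens, sampled from its own fixed model with fresh randomness.

## 4 Proposed Method

### 4.1 The Fixed-List Audit

Let $\mathcal Q$ be the set of prompts of length at most $N$. For each $q\in\mathcal Q$, collect $n$ pairs of one-token responses. For each token $c$, let $D_j\in\{-1,0,1\}$ be the difference of the two indicators of $c$ in pair $j$. The paired permutation p-value is
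$$\Pr_{\varepsilon}\Big[\Big|\sum_j\varepsilon_jD_j\Big|\ge\Big|\sum_jD_j\Big|\Big],$$
where the $\varepsilon_j$ are independent uniform signs. Reject equality if some p-value is at most $\eta/(K|\mathcal Q|)$.

### 4.2 Theoretical Analysis

**Theorem 4.1** (Computable prompt length)**.** *There is a computable function $N(s)$ with the following property. Let $p_0,p_1$ be smooth transformers of size $s$ with arbitrary real weights, and let $c\in\Sigma$. If $p_0(c\mid q)=p_1(c\mid q)$ whenever $|q|\le N(s)$, then this holds for every prompt.*

The two wirings may differ. For rational weights and no Gaussian-integral gate, equality thus reduces to finitely many sentences about the real exponential field. It is therefore decidable if Schanuel's conjecture holds (Macintyre and Wilkie, 1996). The theorem itself is unconditional.

**Theorem 4.2** (Rigidity under masks)**.** *If the last gates of two programs agree on every prompt, they agree on every masked input.*

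**Theorem 4.3** (Sample complexity)**.** *From positive integers $s,B$ one can compute $N$ and $C$ such that the following hold for all smooth transformers $p_0,p_1$ of size $s$ with weights in $[-B,B]$, and all $0<\eta\le1/3$.*

1. *$\Delta\le C\Delta_N$.*
2. *The fixed-list audit has type-I error at most $\eta$. If $\Delta>0$, its power is at least $1-\eta$ once*
$$n\ge 8C^2\Delta^{-2}\log(2K|\mathcal Q|/\eta).$$
3. *Suppose $\Delta>0$ and all next-token probabilities are at least $\kappa>0$. Any adaptive audit with both errors at most $\eta$ uses $\Omega(\kappa K^{-1}\Delta^{-2}\log(1/\eta))$ output tokens in expectation under the null. This holds even if it knows both models and uses arbitrary prompt and response lengths.*

With a final softmax, the logits are bounded and $\kappa$ can be chosen in terms of $s$ and $B$. The next two results delimit the assumptions.

**Proposition 4.4** (Limits)**.** *Every valid bound in Theorem 4.1 satisfies $N(s)\ge\lfloor s/2\rfloor-1$. If ReLU gates are allowed, no bound in terms of size exists, even for bounded weights.*

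**Proposition 4.5** (Positional encodings)**.** *Allow finitely many fixed functions of position, with values in $[-1,1]$, as additional input gates. This includes rotary encodings with fixed frequencies. Constants $N,C$ satisfying Theorem 4.3 still exist, but we do not claim that they are computable.*

**Idea of the proof.** Near a constant prompt, a program is a power series in nested averages indexed by trees. We show that these averages satisfy no convergent relation on actual prompts. A long-prompt limit cannot show this, because the continuous average $\mathsf Af(x)=x^{-1}\int_0^xf$ obeys the Reynolds identity
$$\mathsf Af\,\mathsf Ag=\mathsf A(f\,\mathsf Ag+g\,\mathsf Af-\mathsf Af\,\mathsf Ag).$$
We use the discreteness of positions instead, and prove that any relation would survive the insertion of blank tokens. Blanks make the positions independent variables, which rules relations out. Arbitrary masks can then be compressed to bounded size. This gives a finite certificate of equality, and hence a stopping rule for the search for $N$.

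## 5 Conclusion

For smooth causal transformers without positional encodings, one-token responses on a computable list of prompts determine equality at every depth. Our algorithm for the list is an exhaustive search, so it does not yield a practical budget. The true growth of $N(s)$ remains open, as does computability with rotary encodings or a forced start token.

# Appendix

**LIST OF CONTENTS**

- **Section A**: Expansion in Tree Moments.
- **Section B**: Independence of the Tree Moments.
- **Section C**: Proof of the Computable Bounds.
- **Section D**: Proofs of the Two Propositions.

## A EXPANSION IN TREE MOMENTS

The difference between outputs of two programs of size $s$ is a program of size at most $2s+1$. There are finitely many wirings of each size. We therefore fix one wiring with $s$ gates, call its last gate $f$, and study when $f$ vanishes. Fix a token $a$.

**Relaxed programs.** The *base value* $\bar g_c$ of a gate is its value at a position with token $c$ that attends only to a self-attending position with token $a$. Put $\bar\xi_{cc'}=\sum\theta_{rr'}\bar g_{r,c}\bar g_{r',c'}$.

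To remove transcendental constants, we introduce new parameters $\beta$, gate by gate. With $c=x_i$ and $c'=x_j$, replace the exponential gate, the integral gate, and the attention factor $e^{\xi_{ij}}$ by
$$\beta_ce^{g(i)-\bar g_c},\qquad \beta_c+\beta_c'\int_{\bar g_c}^{g(i)}e^{\bar g_c^2-w^2}dw,\qquad \beta_{cc'}e^{\xi_{ij}-\bar\xi_{cc'}}.$$
Let $Z$ be the open set of all $z=(\theta,\beta)$ with every $\beta_{cc'}>0$. Each original program corresponds to a point of $Z$. By induction on gates, those with weights in $[-B,B]$ lie in a computable compact rational box $Z_B\subset Z$.

Let $\zeta(z)$ list $z$, all base values, and all $1/\beta_{cc'}$. This map is analytic. Its graph is defined by explicit polynomial equations and inequalities over $\mathbb Q$.

**Trees.** We use unordered rooted trees with at most $s$ levels, labeled by tokens, in which no leaf has label $a$. A forest $\alpha$ is a finite multiset of trees, and $c[\alpha]$ is the tree with root label $c$ and subtrees $\alpha$. Write $\#\alpha$, $\operatorname{ed}(\alpha)$, and $|\alpha|$ for the numbers of trees, edges, and leaves. A forest has $\#\alpha+\operatorname{ed}(\alpha)\le s|\alpha|$ nodes, so only finitely many forests have a given number of leaves.

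Let $\hat\pi$ be the row-normalized mask. Define the *tree moments* by
$$y_{c[\alpha]}(i)=\sum_j\hat\pi_{ij}\mathbf 1\{x_j=c\}\,y^\alpha(j),\qquad y^\alpha=\prod_{\tau\in\alpha}y_\tau .$$
An input is *$\rho$-dilute* if each row of $\hat\pi$ puts mass at most $\rho$ on tokens other than $a$. By induction, such an input has $0\le y_\tau\le\rho^{|\tau|}$.

Give $y_\tau$ weight $|\tau|$, and give any additional variable weight one. The norm $\|\Phi\|_\rho$ of a power series is the sum of its absolute coefficients, each multiplied by $\rho$ to the weight of its monomial. Call $\Phi$ *convergent* if this is finite for some $\rho>0$. The norm is submultiplicative, and $\|\Phi-\Phi(0)\|_\rho\to0$ as $\rho\to0$. Thus composing $\Phi$ with a function analytic at $\Phi(0)$ preserves convergence.

**Lemma A.1** (Expansion)**.** *For each token $c$ there is a series $\Phi^c=\sum_\alpha\phi^c_\alpha(z)y^\alpha$ whose coefficients are computable polynomials over $\mathbb Q$ in $\zeta(z)$. At each $z_0\in Z$, it is convergent jointly in $y$ and $z-z_0$. For $z$ near $z_0$ and all sufficiently dilute inputs, $f(i)=\Phi^{x_i}(y(i))$.*

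*Proof.* We induct on gates, using trees with at most $r$ levels for gate $r$. The constant terms are the base values. Gates other than attention are covered by the closure property above. Their Taylor coefficients at the base values are polynomials in $\zeta(z)$.

For attention, fix the query token $c$ and the key token $c'$. The summands of the numerator and denominator are convergent series in $y(i)$ and $y(j)$. Averaging over positions $j$ with token $c'$ replaces $y^\alpha(j)$ by $y_{c'[\alpha]}(i)$, where $y_{a[\emptyset]}$ stands for $1-\sum_{b\ne a}y_{b[\emptyset]}$. This operation does not lower weights, and it multiplies norms by at most $K$ when $\rho\le1$. The denominator equals $\beta_{ca}>0$ at $y=0$, so it can be inverted.

Each coefficient of weight $p$ depends only on the finitely many earlier coefficients of weight at most $p$. It is therefore computable. □

**Dilution.** Rescaling a row of a mask changes no gate. We assume from now on that entries lie in $[0,1]$ and row sums are at least one, as they do for prompts.

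Given a masked input and $u\in[0,1]$, add a self-attending position $0$ with token $a$. Give every other position $i$ weight $1-u$ on position $0$ and weights $u\pi_{ij}$ on the old positions. Let $F(u)$ be the resulting value of $f$ at the last position $T$. It is analytic on $[0,1]$, and $F(1)$ is the original output.

For a prompt $v$, write $F_v$. The first $m$ positions of $a^mv$ have identical gate values, so
$$F_v(1/(m+1))=f(a^mv).\tag{1}$$
The moments of these two inputs also coincide. Since $y^\alpha=O(u^{|\alpha|})$ under dilution, Lemma A.1 gives
$$F^{(i)}(0)=\sum_{|\alpha|\le i}\phi_\alpha^{x_T}(z)\,\frac{d^iy^\alpha}{du^i}(0).\tag{2}$$
The derivatives on the right are computable polynomials over $\mathbb Q$ in the mask entries.

## B INDEPENDENCE OF THE TREE MOMENTS

In this section $n$ denotes a word length. Let $\mathcal C$ be the ring of convergent series $\Phi=\sum\phi_{k,\alpha}t^ky^\alpha$. To evaluate $\Phi$ on a word, set $t=1/n$ and use the moments at the last position. We also allow a *blank* symbol $\square\notin\Sigma$. It occupies a position but labels no tree.

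Appending a symbol $c$ replaces $(t,y)$ by
$$t'=\frac t{1+t},\qquad y'_{b[\alpha]}=\frac{y_{b[\alpha]}+t\,\mathbf 1\{b=c\}\,(y')^\alpha}{1+t}.$$
For $\rho\le1/2$, induction gives $\|y'_\tau\|_\rho\le(4^\ell\rho)^{|\tau|}$ for trees with $\ell$ levels. Hence this substitution defines a map $\sigma_c:\mathcal C\to\mathcal C$, with $(\sigma_c\Phi)(w)=\Phi(wc)$ on sufficiently long and dilute words.

All moments of $a^m$ vanish. So for fixed $v$, the value $\Phi(a^mv)$ is a convergent series in $1/m$, obtained by formal substitution. Define the space of relations
$$I=\{\Phi\in\mathcal C:\ \text{for every }v\in\Sigma^*,\ \Phi(a^mv)=0\text{ for all large }m\}.$$
It is stable under $\sigma_c$ for $c\in\Sigma$. Our goal is $I=0$.

Put $Y_\tau=y_\tau/t$. Then $\Phi=\sum_\alpha\varphi_\alpha(t)Y^\alpha$, where each $\varphi_\alpha=\sum_k\phi_{k,\alpha}t^{k+\#\alpha}$ converges. Write $\Phi(n)$ for the vector of these coefficients at $t=1/n$. Appending $c$ at position $n$ replaces $Y$ by $S_c(1/n)Y$, where $Y'=S_c(u)Y$ is defined recursively by
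$$Y'_{b[\alpha]}=Y_{b[\alpha]}+\mathbf 1\{b=c\}\,u^{\#\alpha}(Y')^\alpha.\tag{3}$$

Let $A(u)$ be the linear map $P\mapsto P\circ S_a(u)$ on polynomials in $Y$. Since $a$ labels no leaf, $A(u)$ preserves the number of leaves, and $A(0)=1$. Also, $A(u)-1$ strictly lowers the number of nodes. On the finite-dimensional space with a given number of leaves, $A(u)=1+uA_1+\cdots$ is thus a unitriangular polynomial matrix, and $A_1$ is nilpotent. We have
$$(\sigma_a\Phi)(n-1)=A(1/n)\Phi(n),\qquad(\sigma_\square\Phi)(n-1)=\Phi(n).\tag{4}$$

Let $\mathbb F$ be the field of real convergent Laurent series in $t=1/n$ with finite principal part. Let $\Phi_{\le p}$ be the part of $\Ph$ with at most $p$ leaves, and let $M_p$ be the $\mathbb F$-span of $\{\Phi_{\le p}:\Phi\in I\}$.

**Lemma B.1** (Truncated relations)**.** *The space $M_p$ has a basis of vectors that do not depend on $n$.*

*Proof.* Assume $r=\dim M_p>0$, and let $\omega(n)$ be the wedge product of a basis. The matrix $\hat A=\wedge^rA=1+u\hat A_1+\cdots$ is unitriangular with respect to total node count. Among the nonzero coordinates of $\omega$, choose one of maximal node count and normalize it to one. This coordinate is unchanged by $\hat A$. Since $I$ is stable under $\sigma_a$, equation (4) gives
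$$\omega(n-1)=\hat A(1/n)\,\omega(n)\tag{5}$$
for all complex $n$ of large modulus.

Both $\hat A(u)$ and its inverse are polynomial in $u$. Iterating (5) from the right defines a holomorphic solution outside $\{-1,-2,\dots\}$. Iterating from the left defines one outside $\{0,1,\dots\}$. Both equal $\omega$ when $|\operatorname{Im}n|$ is large, so they agree on the connected set $\mathbb C\setminus\mathbb Z$. They therefore extend $\omega$ to an entire function. It is meromorphic at infinity, hence a polynomial.

Let $\omega_dn^d$ be its leading term. If $d\ge1$, the coefficient of $n^{d-1}$ in (5) gives $\hat A_1\omega_d=-d\omega_d$, contradicting nilpotency. Thus $\omega$ is constant, and $M_p=\{\psi:\psi\wedge\omega=0\}$ has a constant basis. □

We must pass from truncations back to whole series. This needs an argument because $\sigma_b$, for $b\ne a$, can lower the number of leaves by any amount.

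A *probe* is a family $\lambda=(\lambda_\alpha)$ in $\mathbb R[[t]]$ such that, for every $R$, all but finitely many entries are divisible by $t^R$. It is *finite* if all but finitely many entries vanish. Put
$$\langle\lambda,\Phi\rangle=\sum_\alpha\lambda_\alpha\varphi_\alpha\in\mathbb R[[t]].$$
Let $\mathcal N$ be the space of probes that annihilate $I$. It is closed in the $t$-adic topology.

**Lemma B.2** (Probes detect relations)**.** *If $\Psi\in\mathcal C$ is annihilated by $\mathcal N$, then $\Psi\in I$.*

*Proof.* Fix $c_1,\dots,c_r\in\Sigma$. Consider $w=a^mc_1^{k_1}\cdots c_r^{k_r}$, with $k\in\mathbb Z_{\ge0}^r$ and $t=1/|w|$. We claim that the expansion of $Y_\tau(w)$ lies in $t^{\operatorname{ed}(\tau)}\mathbb R[k][[t]]$ and vanishes at $k=0$. Indeed,
$$Y_{c[\alpha]}(w)=\sum_{l:c_l=c}\ \sum_{i=1}^{k_l}\frac{Y^\alpha(a^mc_1^{k_1}\cdots c_{l-1}^{k_{l-1}}c_l^{\,i})}{(m+k_1+\cdots+k_{l-1}+i)^{\#\alpha}}.$$
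Expand in $1/m$ and induct on the tree. Partial sums of polynomials are polynomials, and $\operatorname{ed}(c[\alpha])=\operatorname{ed}(\alpha)+\#\alpha$. Substituting $1/m=t/(1-t\sum_lk_l)$ proves the claim.

For a multi-index $\gamma$, let $\lambda^\gamma_\alpha$ be the coefficient of $k^\gamma$ in $Y^\alpha(w)$. It is divisible by $t^{\operatorname{ed}(\alpha)}$, and it vanishes if $\#\alpha>\sum_l\gamma_l$. Hence $\lambda^\gamma$ is a probe. For every $\Phi\in\mathcal C$,
$$\Phi(w)=\sum_\gamma k^\gamma\langle\lambda^\gamma,\Phi\rangle.$$
The sum is finite at each order in $t$, because the term indexed by $\alpha$ in $\Phi(w)$ has order at least the node count of $\alpha$.

A polynomial that vanishes on $\mathbb Z_{\ge0}^r$ is zero. So $\Phi\in I$ exactly when all these probes, for all choices of $c_1,\dots,c_r$, annihilate $\Phi$. In particular they belong to $\mathcal N$, and the lemma follows. □

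**Lemma B.3** (Finite probes suffice)**.** *For each $\lambda\in\mathcal N$ and $R\ge1$, some finite probe in $\mathcal N$ equals $\lambda$ modulo $t^R$.*

*Proof.* Define $(\Gamma\lambda)(t)=A(t)^\top\lambda(t/(1-t))$. By (4), $\langle\Gamma\lambda,\Phi\rangle$ is obtained from $\langle\lambda,\sigma_a\Phi\rangle$ by substituting $t/(1-t)$ for $t$. Hence $\Theta=(\Gamma-1)/t$ maps probes to probes and preserves $\mathcal N$. It also preserves the number of leaves. For a finite constant vector $\ell$,
$$\Theta(t^j\ell)=t^j(j+A_1^\top)\ell+O(t^{j+1}).$$

Work modulo $t^{R'}$, where $R'\ge R$. The probes form a direct sum, over leaf numbers, of finite-dimensional $\Theta$-stable spaces. Since $A_1$ is nilpotent, all eigenvalues of $\Theta$ on the multiples of $t^R$ are at least $R$. All eigenvalues on the quotient by these multiples are less than $R$.

There is therefore a unique projection $\Pi$ that commutes with $\Theta$ and whose kernel consists of the multiples of $t^R$. On every finite-dimensional stable subspace, it is a polynomial in $\Theta$. By uniqueness, these projections are compatible as $R'$ grows, and they define a probe $\Pi\lambda$.

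Modulo each $t^{R'}$, this probe equals an element of $\mathcal N$, so $\Pi\lambda\in\mathcal N$. Also $\Pi\lambda\equiv\lambda\pmod{t^R}$. Finally, every component of $\lambda$ with sufficiently many leaves is divisible by $t^R$ and is killed by $\Pi$. Thus $\Pi\lambda$ is finite. □

**Lemma B.4** (Relations survive blanks)**.** *The space $I$ is stable under $\sigma_\square$.*

*Proof.* Let $\Phi\in I$. By Lemma B.1 and (4), $(\sigma_\square\Phi)_{\le p}\in M_p$ for every $p$. A finite probe in $\mathcal N$ supported on at most $p$ leaves annihilates $M_p$, and hence annihilates $\sigma_\square\Phi$. By Lemma B.3, so does every probe in $\mathcal N$. Apply Lemma B.2. □

For $c_1,\dots,c_r\in\Sigma$, put $Y(\mathbf u)=S_{c_r}(u_r)\cdots S_{c_1}(u_1)\,0$. By (3), $Y_\tau(\mathbf u)$ is a homogeneous polynomial of degree $\operatorname{ed}(\tau)$.

**Lemma B.5** (Independent positions)**.** *If a polynomial $P$ satisfies $P(Y(\mathbf u))=0$ for all token sequences and all real $\mathbf u$, then $P=0$.*

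*Proof.* Let $W$ be the space of such polynomials. It is stable under $P\mapsto P\circ S_c(u)$ and under extracting coefficients of $u$ from the result. Grade polynomials by node count, and let $W'$ be the span of the top-degree parts of elements of $W$. Define
$$X_{c,d}=\sum_{\#\alpha=d}Y^\alpha\,\partial_{c[\alpha]},$$
where $c[\alpha]$ ranges over our trees and $\partial_\tau=\partial/\partial Y_\tau$.

If $P\in W$ has top part $P_h$, of degree $h$, then
$$P\circ S_c(u)-P=\sum_du^dX_{c,d}P_h+(\text{terms of degree at most }h-2).$$
So every $X_{c,d}$ preserves $W'$, as do their commutators. For $b\ne a$ we have $X_{b,0}=\partial_{b[\emptyset]}$. For $\alpha=\{\tau_1,\dots,\tau_d\}$, the bracket
$$[\partial_{\tau_1},[\cdots,[\partial_{\tau_d},X_{c,d}]\cdots]]$$
is a positive multiple of $\partial_{c[\alpha]}$. By induction, all partial derivatives preserve $W'$.

If $W\ne0$, then $W'$ contains a nonzero constant. Its degree-zero part consists of the constants in $W$, which all vanish. This is a contradiction. □

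**Lemma B.6** (Independence)**.** *We have $I=0$. Moreover, fix $c\in\Sigma$ and let $\Psi$ be a convergent series in $y$ alone. If $\Psi(a^mvc)=0$ for every $v\in\Sigma^*$ and all large $m$, then $\Psi=0$.*

*Proof.* Let $\Phi\in I$, fix $c_1,\dots,c_r$, and form the formal series $G(t,\mathbf u)=\Phi(t,tY(\mathbf u))$. Take integers $0<j_1<\cdots<j_r<j_0$. Consider the word of length $m+j_0$ that starts with $a^m$, has $c_l$ at position $m+j_l$, and is blank elsewhere. Lemma B.4 gives
$$G\Big(\frac1{m+j_0},\frac1{m+j_1},\dots,\frac1{m+j_r}\Big)=0$$
as a series in $1/m$. Its coefficients are polynomials in the $j_l$, so they vanish identically.

The homogeneous part $G_h$ contributes $m^{-h}G_h\big(((1+j_l/m)^{-1})_l\big)$. Its monomials have the form $m^{-h}\prod_l(j_l/m)^{\gamma_l}$, and these are distinct for distinct $h$. Thus every $G_h$ is zero.

Now take the part of $G$ of degree $k$ in $t$ and degree $h$ in $\mathbf u$. It is $P(Y(\mathbf u))$ for the polynomial
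$$P=\sum_{\#\alpha\le k,\ \operatorname{ed}(\alpha)=h}\phi_{k-\#\alpha,\alpha}Y^\alpha.$$
Lemma B.5 gives $P=0$. Hence $\Phi=0$.

For the second claim, $\sigma_c\Psi\in I$, so $\sigma_c\Psi=0$. Setting $t=0$ gives $\Psi=0$. □

*Proof of Theorem 4.2.* Let $f$ be the difference of the two outputs. By Lemmas A.1 and B.6, every $\Phi^c$ is zero. For any masked input, $F(u)$ then vanishes for small $u$. By analyticity, $F(1)=0$. □

## C PROOF OF THE COMPUTABLE BOUNDS

We use three classical results.

- **Tarski (1951).** The truth of a first-order sentence about polynomial inequalities over the reals, with rational coefficients, is decidable.
- **Khovanskii (1991).** Suppose analytic functions $h_1,\dots,h_r$ on an open interval satisfy $h_i'=P_i(u,h_1,\dots,h_i)$ for real polynomials $P_i$. A polynomial in $u,h_1,\dots,h_r$ either vanishes identically or has at most $M$ zeros. Here $M$ is computable from $r$ and the degrees alone.
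- **Krull's intersection theorem.** In the ring of analytic germs at a point, with maximal ideal $\mathfrak m$, every ideal satisfies $\mathfrak b=\bigcap_j(\mathfrak b+\mathfrak m^j)$.

**Lemma C.1** (Compression)**.** *For every $z\in Z$, each value of $f$ on a masked input is attained on one with at most $(2s+2)^s$ positions.*

*Proof.* At position $i$, the numerators and denominators of all attention gates form a $\hat\pi_{i\cdot}$-average of vectors in $\mathbb R^{2s}$. By Carathéodory's theorem, a probability vector with at most $2s+1$ nonzero entries gives the same average. Replace every row in this way. By induction on gates, no gate value changes.

The output now depends only on positions within $s$ attention steps of the last one, and on rows within $s-1$ steps. Keep those positions, and make the ones at distance exactly $s$ self-attending. □

**Lemma C.2** (Finitely many derivatives)**.** *Given the wiring and $T$, one can compute $d\ge1$ with the following properties. For an input with at most $T$ positions, put $J=\max_{i<d}|F^{(i)}(0)|$.*

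1. *For every $z\in Z$, $J=0$ implies $F\equiv0$.*
2. *Given $B,k$, one can compute $H$ such that $|F^{(i)}(u)|\le HJ$ for $z\in Z_B$, $i\le k$, and $u\in[0,1]$.*

*Proof.* Fix the tokens, for which there are finitely many choices. Introduce variables for $u$, the mask entries, $\zeta(z)$, all gate values, all exponentials in the gates, and the reciprocals of the attention denominators. The $u$-derivative of each quantity is a polynomial over $\mathbb Q$ in these variables. This defines a derivation $\mathcal D$ of a polynomial ring.

By Hilbert's basis theorem, some $d$ satisfies
$$\mathcal D^dF\in(F,\mathcal DF,\dots,\mathcal D^{d-1}F).$$
Gröbner bases find such a $d$ and the representation. This ideal is stable under $\mathcal D$, so it contains all later derivatives, and one $d$ serves all token choices.

Thus $F$ solves a monic linear differential equation of order $d$ with continuous coefficients. Uniqueness gives part 1. On $Z_B$, all the variables have computable bounds, by induction on gates. Grönwall's inequality gives part 2. □

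Let $d_0$ be the order given by Lemma C.2 for $T=(2s+2)^s$. Define
$$E(z)=\max_{c,\ |\alpha|<d_0}|\phi^c_\alpha(z)|,\qquad W_k(z)=\max_{1\le|v|\le k,\ i\le k}|F_v^{(i)}(0)|.$$
By Lemmas C.1 and C.2 and equation (2), $E(z)=0$ implies that $f$ vanishes on every input. They also give a computable $C_1$ with
$$\sup_q|f(q)|\le C_1E(z)\qquad(z\in Z_B).\tag{6}$$

**Lemma C.3** (A terminating search)**.** *One can compute $k$ such that $W_k(z)=0$ implies $E(z)=0$ on $Z$. Given $B$, one can also compute $k$ such that $E\le kW_k$ on $Z_B$.*

*Proof.* For each $k$, both assertions are first-order sentences, by Lemma A.1 and (2). Tarski's theorem lets us check them for $k=1,2,\dots$. It remains to prove that both searches stop.

Fix $z_0\in Z$. Let $\mathfrak b$ be the ideal of analytic germs at $z_0$ generated by all the functions $z\mapsto F_v^{(i)}(0)$. We claim that every $\phi_\alpha^c$ belongs to $\mathfrak b$.

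Let $\mu$ be a linear functional that vanishes on $\mathfrak b+\mathfrak m^j$. It is a finite combination of Taylor coefficients at $z_0$. By joint convergence in Lemma A.1,
$$\Psi=\sum_\alpha\mu(\phi^c_\alpha)y^\alpha$$
is convergent. By (2), the derivatives of $\Psi(a^mvc)$ at zero, in the variable $u=1/(m+1)$, are $\mu(F_{vc}^{(i)}(0))=0$. Lemma B.6 gives $\Psi=0$. Hence $\phi^c_\alpha\in\mathfrak b+\mathfrak m^j$ for all $j$, and Krull's theorem proves the claim.

In particular, $E$ vanishes wherever all $F_v^{(i)}(0)$ vanish. These are polynomials in the finite list $\zeta(z)$, so finitely many of them have the same common zeros as all of them. The first search stops.

The claim also gives $E\le kW_k$ near $z_0$ for some $k$. Since $Z_B$ is compact and $kW_k$ increases with $k$, the second search stops. □

*Proof of Theorem 4.1.* Let $f=p_0(c\mid\cdot)-p_1(c\mid\cdot)$, and take $k$ from the first part of Lemma C.3. For $|v|\le k$, list the exponentials, reciprocals, inverse square roots, and integrals in $F_v$ in order of evaluation, placing each integrand before its integral. The derivative of each is a polynomial in $u$, itself, and earlier entries. The length of the list and the degrees are computably bounded, independently of the weights.

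Khovanskii's theorem gives a computable $M$ such that $F_v$ is zero or has at most $M$ zeros in $(0,1)$. Suppose $f$ vanishes on all prompts of length at most $k+M+1$. By (1), with $m=1,\dots,M+1$, each such $F_v$ is zero. Thus $W_k=0$, so $E=0$, and $f$ vanishes everywhere.

Let $N(s)$ be the maximum of $k+M+1$ over all wirings with at most $2s+1$ gates. □

*Proof of Theorem 4.3.* **Part 1.** Let $f$ be as above, and take $k$ from the second part of Lemma C.3. By (6), it suffices to bound $W_k$ by a computable multiple of the values of $f$ on a computable list.

Apply Lemma C.2 with $T=k$. Choose $H$ to cover derivatives up to order $\max(k,d)$. For $|v|\le k$, an integer $M\ge2$, and $j=1,\dots,d$, Taylor's theorem gives
$$\Big|F_v\Big(\frac1{jM}\Big)-\sum_{i<d}\frac{F_v^{(i)}(0)}{i!\,M^i}\,j^{-i}\Big|\le HJM^{-d}.$$
Inverting the Vandermonde matrix $(j^{-i})$ and using (1), we obtain a computable $C_2$ with
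$$JM^{1-d}\le C_2\Big(\max_{j\le d}|f(a^{jM-1}v)|+HJM^{-d}\Big).$$
Choose $M\ge2C_2H$. Then $J\le2C_2M^{d-1}\max_j|f(a^{jM-1}v)|$, and therefore
$$\sup_q|f(q)|\le2C_1C_2kHM^{d-1}\max_{|q|\le dM+k}|f(q)|.$$
Taking maxima over wirings gives $N$ and $C$.

**Part 2.** Under the null, the $D_j$ are independent and symmetric, so each permutation p-value is valid. A union bound controls the type-I error.

If $\Delta>0$, part 1 gives a pair $(q,c)$ with gap $\delta\ge\Delta/C$. By Hoeffding's inequality, $|\sum_jD_j|\ge n\delta/2$ except with probability $e^{-n\delta^2/8}\le\eta$. On this event, the same inequality bounds the p-value by $2e^{-n\delta^2/8}\le\eta/(K|\mathcal Q|)$.

**Part 3.** At every context, the next-token laws satisfy $\mathrm{KL}(p_0\|p_1)\le\chi^2(p_0\|p_1)\le K\Delta^2/\kappa$. Reference responses have the same conditional law under both hypotheses. By the chain rule, the divergence between transcripts is at most $K\Delta^2/\kappa$ times the expected number of API output tokens under the null. By data processing, it is at least $(1-2\eta)\log\frac{1-\eta}\eta=\Omega(\log(1/\eta))$. □

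## D PROOFS OF THE TWO PROPOSITIONS

*Proof of Proposition 4.4.* Take $\Sigma=\{a,b\}$ and an alternating word $c_1\cdots c_r$. Set $h_0=1$ and
$$h_l(i)=\frac1i\sum_{j\le i}\mathbf 1\{x_j=c_l\}\,h_{l-1}(j).$$
Then $h_r\in[0,1]$, and it is positive exactly when the prompt contains $c_1\cdots c_r$ as a subsequence. The model $(h_r,1-h_r)$ has $2r+2$ gates. It first differs from the constant model $(0,1)$ at length $r$.

For ReLU, let $y$ be the frequency of $b$ and let $0<\epsilon<1/2$. The function $y_+-2(y-\epsilon)_++(y-2\epsilon)_+$ takes values in $[0,1]$ and has fixed size and bounded weights. It vanishes on all prompts of length at most $1/(2\epsilon)$, but not on all prompts. □

*Proof of Proposition 4.5.* Only part 1 of Theorem 4.3 needs a new argument. We use a classical form of bounded division (Hervé, 1963), and include the proof. Fix a wiring and real weights $\theta_0$, and write $f_q(\theta)$ for the output on $q$.

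The $f_q$ extend to uniformly bounded holomorphic functions on one complex neighborhood $U$ of $\theta_0$. To see this, induct on gates. After shrinking $U$, Cauchy estimates make the imaginary parts of earlier gates and scores uniformly small. The normalized attention denominators and the expressions under square roots then have real parts bounded away from zero.

The germs of the $f_q$ generate an ideal $\mathfrak b$, which is generated by finitely many of them, say $f_{q_1},\dots,f_{q_r}$. Let $\mathcal X$ be the space of bounded holomorphic functions on $U$ whose germ lies in $\mathfrak b$. By Krull's theorem, it is closed in the supremum norm.

Let $\mathcal X_k$ consist of the $h\in\mathcal X$ with $|h|\le k\sum_i|f_{q_i}|$ at all points of $U$ within distance $1/k$ of $\theta_0$. These sets are closed, convex, and symmetric, and they cover $\mathcal X$. By Baire's theorem, one contains a ball around zero. Since the $f_q$ are uniformly bounded, $\sup_q|f_q|\le C\max_i|f_{q_i}|$ near $\theta_0$ for some $C$. Compactness of the weight cube completes the proof. □
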